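\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Alg}{\textsc{Emd}-\textsc{Mp}}

\title{Technical Report: A Matching Pursuit Approach for Optimal\\ Earth Mover Sparse Recovery and Dynamic $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse recovery under the Earth Mover Distance (EMD) is the task of summarizing a mass distribution by a few weighted points, given only a linear sketch of it. It also underlies $k$-median clustering of streams with deletions. On a grid of $n$ points, the best known constant-factor scheme for general $k$ takes $O(k\log(n/k))$ measurements, while the known lower bound grows only doubly logarithmically with $n$. We close this gap. In every fixed dimension and for every fixed $\epsilon>0$, $O(k\log\log(n/k))$ randomized measurements suffice for $(1+\epsilon)$-approximate recovery, which is optimal for $k\ge2$. The decoder, \Alg, is a matching pursuit with head and tail approximations on a quadtree. It runs in time polynomial in $k$, $\log n$ and the precision. As an application, we obtain a one-pass constant-factor algorithm for $k$-median with insertions and deletions that stores $O(k\log\log n)$ words. This is also optimal in the usual range of parameters.
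\end{abstract}

\section{Introduction}

Spatial data from imaging, sensing and location services are often too large to store, and they change through both insertions and deletions. A \textbf{linear sketch} handles both difficulties. The data form a nonnegative vector $x$ indexed by a grid of $n=\Delta^d$ points, and only $Ax$ is kept, where $A$ is a random matrix with $m\ll n$ rows. For such data the natural measure of error is the Earth Mover Distance. The \textbf{EMD sparse recovery} problem is to compute from $Ax$, with constant probability for each $x\ge0$, a vector $\tilde x$ such that
\begin{equation}
\|x-\tilde x\|_{\EMD}\le\gamma\cdot\min_{k\text{-sparse }x'}\|x-x'\|_{\EMD}.\label{eq:problem}
\end{equation}
The minimum is the optimal $k$-median cost of $x$, so a solution also gives a sketch for $k$-median.

Earlier schemes are of two kinds, \textbf{tree-sparsity based} and \textbf{net-search based}. In the first kind, Indyk and Price~\cite{IP11} embed $x$ in a quadtree and recover about $k$ coefficients on each level. In the plane they obtain $\gamma=1+\epsilon$ (and even $\gamma=\epsilon$) with $O(k\log(n/k))$ rows, and they leave open whether this many are needed. In the second kind, Backurs, Indyk, Price, Razenshteyn and Woodruff~\cite{BIPRW16} show that the $k$-sparse probability measures have doubling dimension $O(k\log\log n)$, and they search through nets of this set. They use $k(\log\log n)^{O(1)}$ rows, but their factor is $O(\log k+\log\log n)$ and their decoder takes time exponential in $k$. A variant with more rows has factor $O(\log k)$. They also prove that a doubly logarithmic overhead is unavoidable.

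Thus, for constant $\gamma$ and general $k$, the number of rows per center has been known only to lie between $\log\log n$ and $\log n$. There is a similar gap for dynamic geometric streams~\cite{Ind04,FS05}. Cohen-Addad, Woodruff and Zhou~\cite{CWZ23} go below logarithmically many words for insertion-only streams, but with deletions they use two passes.

We close the gap with the method that Chen and Zhou~\cite{CZ16} use for graph-structured sparsity, which builds on the work of Hegde, Indyk and Schmidt~\cite{HIS15}. An inaccessible projection is replaced by a \emph{head} approximation of the gradient and a \emph{tail} approximation of the new estimate. Convergence then follows from a weak restricted strong convexity (WRSC) condition on the cost function.

Two observations make this method fit our problem. 1) \textbf{Euclidean compressibility.} After a random shift, the quadtree coefficients of $x$ are within Euclidean distance $O(\OPT/\sqrt k)$ of those of an $O(k)$-sparse measure. The logarithmic losses of the usual $\ell_1$ analysis do not occur. 2) \textbf{A local head approximation.} Because masses are nonnegative, almost all of the correctable error lies within a few levels of the significant cells of the current estimate. A head approximation that looks only there is fast. It also needs WRSC only on supports attached to one fixed subtree, and these have entropy $O(k\log\log(n/k))$. Our contributions are the following.
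\begin{itemize}
\item \textbf{An optimal number of measurements.} For every fixed $\gamma>1$ and every $k$, we solve Problem~(\ref{eq:problem}) with $O(k\log\log(16n/k))$ rows.
\item \textbf{An efficient decoder.} \Alg{} converges geometrically and examines only $O(k\log n)$ quadtree cells per iteration.
\item \textbf{Optimal space for dynamic $k$-median.} Constant-factor centers for up to $N$ points can be maintained in one pass with $O(k\log(N\Delta)\log\log(16n/k))$ bits, random seed included.
\end{itemize}

Section 2 describes the model and its two approximations, and Section 3 gives the algorithm and the main theorem. Sections 4 to 6 contain the analysis. Section 7 treats streams and optimality, and Section 8 lists open questions.

\section{Quadtree-Structured Sparsity Model}

Let $\Delta\ge2$ be a power of two. The grid is $\{0,\dots,\Delta-1\}^d$, with $n=\Delta^d$ and $1\le k\le n$. We write
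\[\lambda=\ln\ln(16n/k)\ge1.\]
The dimension $d$ is fixed and $O(\cdot)$ may depend on it. A subscript, as in $O_\epsilon(\cdot)$, marks a further dependence. The ground metric $\dist$ is any $\ell_p$ metric, scaled to lie between $1/d$ times the $\ell_\infty$ metric and the $\ell_\infty$ metric itself. For a finitely supported $z$ on $\mathbb Z^d$, put
\[\|z\|_{\EMD}=\sup\Big\{\sum\nolimits_p\phi(p)z_p\ \Big|\ \phi:\mathbb Z^d\to[-2\Delta,2\Delta]\text{ is 1-Lipschitz}\Big\}.\]
This is the transportation cost, with a charge for unmatched mass. Let $\cost(x,C)=\sum_px_p\dist(p,C)$, and let $\OPT$ be its minimum over sets $C$ of $k$ grid points. Then $\OPT$ is the minimum in~(\ref{eq:problem}). An unmarked norm $\|\cdot\|$ is Euclidean.

Choose $\sigma$ uniformly from the grid and let $U=\{0,\dots,2\Delta-1\}^d-\sigma$, a cube that contains the grid. Halving $U$ repeatedly in all coordinates gives a tree $\T$ of \emph{cells}. Its root is $U$ and its leaves are single points. A cell $Q$ has side $s(Q)\in\{1,2,4,\dots,2\Delta\}$ and diameter less than $s(Q)$. The pyramid transform~\cite{Cha02,IT03} of $z\in\mathbb R^U$ is
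\[(Pz)_Q=s(Q)\,z(Q),\qquad\text{where } z(Q)=\sum\nolimits_{p\in Q}z_p.\]
It satisfies $\|Pz\|\le4\Delta\|z\|_1$. For $Z\subseteq U$, let $\T(Z)$ consist of the root and all cells that meet $Z$. For an integer $K\ge k$, our model is
\[\M=\{Pz\ |\ z\ge0,\ |\supp(z)|\le K\}.\]
Each of its members is supported on a connected subtree with at most $K$ leaves.

\begin{lemma}\label{lem:chains}
Let $w=Pz$, where $z$ has at most $q$ nonzero entries.
\begin{enumerate}
\item[(a)] For $\theta>0$, the entries with $|w_Q|<\theta$ have squares summing to at most $3q\theta^2$.
\item[(b)] Suppose $q=2K$. For $i\ge0$ let $S_i(w)=\{Q\ |\ w_Q\ne0,\ |w_Q|\ge2^{-i}\|w\|/\sqrt K\}$. Then $|S_i(w)|\le5(i+1)K$ and $\|w-w_{S_i(w)}\|\le3\cdot2^{-i}\|w\|$.
\item[(c)] If $z\ge0$, then $w$ does not decrease from a cell to its parent. Moreover, the squares of the entries $i$ levels below $Q$ sum to at most $4^{-i}w_Q^2$.
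\end{enumerate}
\end{lemma}
\begin{proof}
The nonempty sets $Q\cap\supp(z)$ form a laminar family, so there are at most $2q$ of them. The cells that give the same set form a chain, along which $w$ halves at each step down. Summing geometric series gives (a).

For (b), assume $w\neq0$. The second claim follows from (a). Since $\log_2t\le t^2$, a chain whose top entry has magnitude $a$ has at most $1+i+a^2K/\|w\|^2$ cells in $S_i(w)$. Summing over at most $4K$ chains gives the first claim.

Part (c) holds because the masses of the subcells of $Q$ on any one level are nonnegative and sum to $z(Q)$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $c_0=\sqrt{1+2^{d+2}}$. For every $z\ge0$ and every nonempty $Z\subseteq U$, some $z'\ge0$ supported on $Z$ satisfies $\|P(z-z')\|\le c_0\|(Pz)_{\T(Z)^c}\|$.
\end{lemma}
\begin{proof}
For each $R\in\T(Z)$ fix a point $p_R\in Z\cap R$. Let $\mu_R$ be the total mass in the children of $R$ that are outside $\T(Z)$, and move this mass to $p_R$. This defines $z'$. Put $a_R=s(R)\mu_R$. By Cauchy--Schwarz, $\|a\|^2\le2^{d+2}\|(Pz)_{\T(Z)^c}\|^2$.

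For $Q\in\T(Z)$, let $Q^{(i)}$ be its ancestor $i$ levels up. Then
\[(P(z'-z))_Q=\sum\nolimits_{i\ge1}2^{-i}\,a_{Q^{(i)}}\,\mathbf 1[p_{Q^{(i)}}\in Q].\]
For fixed $i$, each $a_R$ appears for at most one $Q$. So the part of $P(z'-z)$ on $\T(Z)$ has norm at most $\sum_i2^{-i}\|a\|\le\|a\|$. Outside $\T(Z)$ we have $Pz'=0$.
\end{proof}

We never compute an exact projection onto $\M$, which for a dense gradient would involve all $\Theta(n)$ cells. We use two approximations instead. Below, $f:\mathbb R^{\T}\to[0,\infty)$ is a differentiable cost function, $c_T=1+2c_0$, and $h$ is the least integer with $2^h\ge94(1+c_T)$.
\begin{itemize}
\item \textbf{Tail approximation} ($\mathrm T(b)$): Find a set $Z$ with $1\le|Z|\le K$ that maximizes $\|b_{\T(Z)}\|$. Return the $z\ge0$ supported on $Z$ that minimizes $\|b-Pz\|$.
\item \textbf{Head approximation} ($\mathrm H(v)$, for $v\in\M$ with $f(v)>0$): Put $\theta=2^{-h}\sqrt{2f(v)/K}$. Let $\mathcal A$ consist of the root and the cells with $v_Q\ge\theta$. Let $\mathcal N$ consist of $\mathcal A$ and all cells at most $h$ levels below a cell of $\mathcal A$. Return the $5(h+1)K$ cells of $\mathcal N$ on which $|\nabla f(v)|$ is largest, or all of $\mathcal N$ if it has fewer cells.
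\end{itemize}

\begin{lemma}\label{lem:tail}
For every $b$ and every $v'\in\M$, $\|b-P\,\mathrm T(b)\|\le c_T\|b-v'\|$.
\end{lemma}
\begin{proof}
Let $v'=Pz$ and $e=\|b-v'\|$. The choice of $Z$ gives $\|b_{\T(Z)^c}\|\le\|b_{\T(\supp z)^c}\|\le e$, so $\|v'_{\T(Z)^c}\|\le2e$. By Lemma~\ref{lem:move}, some $z'\ge0$ on $Z$ has $\|b-Pz'\|\le e+2c_0e$.
\end{proof}

\section{Problem Statement and Algorithm}

Let $G$ be an $m\times|\T|$ matrix with unbiased, $2\nu$-wise independent entries $\pm1/\sqrt m$, drawn independently of the shift. The parameters $m$ and $\nu$ are both $O(K\lambda)$ and are fixed in Section 5. The sketching matrix is $A=\sqrt m\,GP$, restricted to the columns of grid points. From $Ax$ we know $y=GPx$, and we consider the problem
\begin{equation}
\min f(v)=\tfrac12\|y-Gv\|^2\quad s.t.\quad v\in\M.\label{eq:f}
\end{equation}
Each iteration of Algorithm~\ref{alg} takes a gradient step on the cells chosen by the head approximation. The tail approximation then returns the estimate to the model. Unlike the algorithm of~\cite{CZ16}, it does not minimize $f$ over a merged support, because one gradient step is enough.

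\begin{algorithm}
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\State $i=0$, $x^0=0$
\While{$f(Px^i)>0$ and $i$ is below the iteration budget}
\State $v=Px^i$
\State $\Gamma=\mathrm H(v)$
\State $b=v-(\nabla f(v))_\Gamma$
\State $x^{i+1}=\mathrm T(b)$, $i=i+1$
\EndWhile
\State \textbf{return} $\hat x=x^i$
\end{algorithmic}
\end{algorithm}

The output $\hat x$ is already a constant-factor solution. A final step in Section 6 improves the factor to $1+\epsilon$.

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1$. For a suitable $K=O_\epsilon(k)$, the matrix $A$ has $m=O_\epsilon(k\lambda)$ rows and the following property. For every $x\ge0$ on the grid, with probability at least $0.9$, for every $0<\tau<1$ one can compute from $Ax$ a nonnegative $O_\epsilon(k)$-sparse $\tilde x$ with
\[\|x-\tilde x\|_{\EMD}\le(1+\epsilon)\,\OPT+\tau\|x\|_1.\]
If $x$ is integral and $\|x\|_1\le N$, the computation takes time polynomial in $k$ and $\log(N\Delta/\tau)$. With no limit on time, the bound also holds with $\tau=0$.
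\end{theorem}

\section{Theoretical Analysis of \Alg{} under the Anchored WRSC Condition}

Fix a target $u\in\mathbb R^{\T}$, which will be $Px$. Fix a point $v^*=Px^*$ of $\M$ nearest to $u$. It exists because $\M$ is a finite union of closed cones. Put $\eta=u-v^*$ and $\T^*=\T(\supp x^*)$. For $v\in\M$ we write
\begin{equation}
r=u-v,\quad w=v^*-v,\quad\text{so that}\quad r=w+\eta,\quad\|\eta\|\le\|r\|,\quad\|w\|\le2\|r\|.\label{eq:rw}
\end{equation}

\begin{definition}[Anchored set]
A set $S$ of cells is anchored if every cell of $S\setminus\T^*$ has its parent in $S\cup\T^*$.
\end{definition}

\begin{definition}[Anchored WRSC]
The function $f$ satisfies $(\delta,j)$-anchored WRSC at $u$ if, for every $v\in\M$ and every anchored $S$ with $|S|\le jK$,
\[\|(\nabla f(v)+r)_S\|\le\delta\|r\|\qquad\text{and}\qquad\tfrac12\|r\|\le\sqrt{2f(v)}\le2\|r\|.\]
\end{definition}

\begin{remark}
The WRSC condition of~\cite{CZ16} concerns all pairs of model vectors. That would be too expensive here. Two members of $\M$ can differ by $K$ dipoles placed anywhere on the finest level, so $G$ would need an ordinary restricted isometry property, and hence $\Omega(k\log(n/k))$ rows.
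\end{remark}

In the rest of this section, $f$ satisfies $(2^{-h},j_0)$-anchored WRSC at $u$, where $j_0=10h(h+1)+16\cdot4^h$. Both parameters depend only on $d$.

\begin{lemma}\label{lem:head}
Let $v\in\M$ with $f(v)>0$, let $\Gamma=\mathrm H(v)$, and let $b=v-(\nabla f(v))_\Gamma$. Then
\[\|b-v^*\|\le47\cdot2^{-h}\|r\|+2\|\eta\|.\]
\end{lemma}
\begin{proof}
We first show that $\mathcal N$ carries almost all of $w$. By Lemma~\ref{lem:chains}(c), $\mathcal A$ is closed under taking parents. By Lemma~\ref{lem:chains}(a),
\[\|v_{\mathcal A^c}\|\le\sqrt{3K}\,\theta\le4\cdot2^{-h}\|r\|,\qquad\text{so}\qquad\|v^*_{\mathcal A^c}\|\le\|w\|+\|v_{\mathcal A^c}\|\le4\|r\|.\]
Every cell outside $\mathcal N$ lies at least $h$ levels below a maximal cell of $\mathcal A^c$. Lemma~\ref{lem:chains}(c) therefore gives
\[\|v^*_{\mathcal N^c}\|\le\sqrt{4/3}\cdot2^{-h}\|v^*_{\mathcal A^c}\|\le5\cdot2^{-h}\|r\|.\]
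Hence $\|w_{\mathcal N^c}\|\le9\cdot2^{-h}\|r\|$. Let $S=S_h(w)\cap\mathcal N$. By Lemma~\ref{lem:chains}(b),
\begin{equation}
|S|\le5(h+1)K\qquad\text{and}\qquad\|w_{S^c}\|\le15\cdot2^{-h}\|r\|.\label{eq:wS}
\end{equation}

Next we show that the gradient is accurate on $\Omega=\Gamma\cup S\subseteq\mathcal N$. Add to $\Omega$ all ancestors of its cells that lie outside $\mathcal A$. The result has at most $h|\Omega|\le10h(h+1)K$ cells. Adding $\mathcal A\setminus\T^*$ as well makes the set anchored. On $\mathcal A\setminus\T^*$ we have $|w_Q|=v_Q\ge\theta$, so
\[|\mathcal A\setminus\T^*|\le\|w\|^2/\theta^2\le16\cdot4^hK.\]
Thus $\Omega$ lies in an anchored set of size at most $j_0K$. With $g=-\nabla f(v)$, anchored WRSC gives $\|(g-r)_\Omega\|\le2^{-h}\|r\|$.

Finally, $g_\Gamma$ is a best $5(h+1)K$-term approximation of $g_\Omega$, and $w_S$ is a competitor. Therefore
\[\|g_\Gamma-w_S\|\le2\|g_\Omega-w_S\|\le2\big(2^{-h}\|r\|+\|\eta\|+\|w_{S^c}\|\big).\]
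Since $b-v^*=(g_\Gamma-w_S)-w_{S^c}$, the lemma follows from~(\ref{eq:wS}).
\end{proof}

\begin{theorem}\label{thm:conv}
The iterates of Algorithm~\ref{alg} satisfy
\[\|u-Px^{i+1}\|\le\tfrac12\|u-Px^i\|+(3+2c_T)\|\eta\|.\]
Consequently $\|u-Px^i\|\le2^{-i}\|u\|+O(\|\eta\|)$. If $f(Px^i)=0$, then $Px^i=u$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tail}, $\|u-Px^{i+1}\|\le\|\eta\|+(1+c_T)\|b-v^*\|$. Apply Lemma~\ref{lem:head} and use $2^h\ge94(1+c_T)$. The last claim follows from $\|r\|\le2\sqrt{2f(v)}$.
\end{proof}

\section{Theoretical Analysis of the Number of Measurements}

We use one standard fact. There is an absolute constant $c_1$ such that, for every unit vector $z$ and every even $\nu\le m$,
\begin{equation}
\big(\mathbb E\,\big|\,\|Gz\|^2-1\big|^\nu\big)^{1/\nu}\le c_1\sqrt{\nu/m}.\label{eq:moment}
\end{equation}
For fully independent signs this is the moment form of Bernstein's inequality, since $\|Gz\|^2-1$ is an average of $m$ independent centered subexponential variables~\cite{Ver18}. The $\nu$-th power is a polynomial of degree $2\nu$ in the signs, so $2\nu$-wise independence suffices. The decomposition into layers below resembles the treatment of compressible signals in~\cite{BCDH10}.

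\begin{theorem}\label{thm:wrsc}
Fix the shift and the target $u$. For suitable $\nu,m=O(K\lambda)$ that do not depend on $u$, the function $f(v)=\frac12\|G(u-v)\|^2$ satisfies $(2^{-h},j_0)$-anchored WRSC at $u$ with probability at least $0.95$.
\end{theorem}
\begin{proof}
\emph{Counting anchored sets.} At depth $i$, the tree $\T^*$ has at most $\min(K,2^{di})$ cells. Hence $|\T^*|=O(K\ln(16n/k))$. An anchored set $S$ with $|S|\le t$ can be encoded as follows. Record one membership bit for each cell of $\T^*$. Then search downward, recording one bit for each new child of a cell of $\T^*\cup S$. After padding with zeros, this is a string of length $(2^d+1)(|\T^*|+t)$ with at most $t$ ones. For $t=jK$ with $j\ge1$, there are $\exp(O(jK\lambda))$ such strings.

\emph{Distortion on anchored sets.} Let $\delta_j$ be the supremum of $|\,\|Gz\|^2-1|$ over unit vectors $z$ in the subspaces $\mathbb R\eta+\mathbb R^S$, where $S$ is anchored and $|S|\le jK$. These subspaces do not depend on $G$. The unit sphere of each has a $\frac14$-net of size at most $9^{jK+1}$, and the supremum over the sphere is at most twice the maximum over the net. Together the nets have at most $\exp(c_2jK\lambda)$ points, where $c_2$ depends only on $d$.

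Let $\nu$ be the least even integer above $100c_2K\lambda$. Bounding the $\nu$-th power of a maximum by the sum of $\nu$-th powers, we get from~(\ref{eq:moment})
\[\mathbb E\,\delta_j\le2c_1e^{j/100}\sqrt{\nu/m},\qquad\text{so}\qquad\mathbb E\sum\nolimits_{j\ge1}e^{-j/50}\delta_j\le200c_1\sqrt{\nu/m}.\]
Let $\delta=\min\{1/1800,\ 2^{-h}e^{-j_0/50}/30\}$, and let $m$ be a sufficiently large constant multiple of $\nu$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}
\delta_j\le\delta e^{j/50}\quad\text{for all }j\ge1.\label{eq:deltaj}
\end{equation}

\emph{Layers of the residual.} Assume~(\ref{eq:deltaj}) and let $v\in\M$ be arbitrary. Each set $S_i=S_i(w)$ is anchored, because outside $\T^*$ we have $|w|=v$, which does not decrease toward the root. Write $r=\sum_{i\ge0}r_i$, where $r_0=\eta+w_{S_0}$ and $r_i=w_{S_i\setminus S_{i-1}}$ for $i\ge1$. By Lemma~\ref{lem:chains}(b) and~(\ref{eq:rw}),
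\[r_i\in\mathbb R\eta+\mathbb R^{S_i},\qquad|S_i|\le5(i+1)K,\qquad\|r_i\|\le12\cdot2^{-i}\|r\|.\]
In particular, $\sum_ie^{(i+1)/10}\|r_i\|\le30\|r\|$.

A union of anchored sets is anchored. Also, on any subspace, the symmetric bilinear form $\langle Gz,Gz'\rangle-\langle z,z'\rangle$ has the same norm as its quadratic form. Let $z$ be a unit vector supported on an anchored set of size at most $j_0K$. Then~(\ref{eq:deltaj}) gives
\begin{align*}
|\langle Gr,Gz\rangle-\langle r,z\rangle|&\le\delta e^{j_0/50}\sum\nolimits_ie^{(i+1)/10}\|r_i\|\le2^{-h}\|r\|,\\
\big|\,\|Gr\|^2-\|r\|^2\big|&\le\delta\Big(\sum\nolimits_ie^{(i+1)/10}\|r_i\|\Big)^2\le\tfrac12\|r\|^2.
\end{align*}
Since $\nabla f(v)=-G^{\top}Gr$ and $2f(v)=\|Gr\|^2$, both conditions follow.
\end{proof}

\section{Theoretical Analysis of \Alg{} under the Earth Mover Distance}

It remains to bound $\|\eta\|$ in terms of $\OPT$ and to convert Euclidean error into EMD error. Both steps use the fact that a set of $k$ points looks like a single point at all but about $k$ locations and scales.

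Order a finite nonempty set $C$ greedily, taking next the point farthest from those already taken~\cite{Gon85}. Let $\rho(c)$ be the distance from $c$ to its predecessors, with $\rho=\infty$ for the first point. For $s>0$ put $C_s=\{c\in C\ |\ \rho(c)>s\}$. The points of $C_s$ are more than $s$ apart, and every point of $C$ is within $s$ of $C_s$. For $\kappa\ge1$ define
\[D_\kappa(c,s)=\max\{\dist(c,c')\ |\ c'\in C,\ \dist(c,c')\le8\kappa s\}.\]
Sums over $s$ run over powers of two.

\begin{lemma}\label{lem:net}
$\sum_s\sum_{c\in C_s}D_\kappa(c,s)/s=O_\kappa(|C|)$.
\end{lemma}
\begin{proof}
Suppose $D=D_\kappa(c,s)>0$ is attained at $c'$, and put $t=D/(8\kappa)\le s$. Choose $c''\in C_t$ within $t$ of $c'$. Then $c$ and $c''$ are distinct points of $C_t$ at distance at most $9\kappa s$. The later of the two, say $e$, satisfies $t<\rho(e)\le9\kappa s$ and $\dist(e,c)\le9\kappa s$. Charge the term $D/s\le8\kappa\rho(e)/s$ to $e$.

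A point $e$ is charged only at scales $s\ge\rho(e)/(9\kappa)$. At each scale it is charged by $O_\kappa(1)$ points of $C_s$, by packing. Its total charge is therefore a geometric sum of size $O_\kappa(1)$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $k'\ge k$, and let $K$ be a sufficiently large constant multiple of $k'$. For every $x\ge0$ on the grid, with probability at least $0.95$ over the shift,
\[\min_{v\in\M}\|Px-v\|=O(\OPT/\sqrt{k'}).\]
\end{lemma}
\begin{proof}
We may assume that $\OPT>0$ and, since constants are free, that $\dist$ is the $\ell_\infty$ metric. Let $C$ be an optimal set of $k$ centers. Let $F(t)$ be the number of cells $Q$ with $Q\cap C=\emptyset$ and $(Px)_Q\ge t$. We claim that
\begin{equation}
\mathbb E\,F(t)=O(k+\OPT/t)\quad\text{for all }t>0.\label{eq:weak}
\end{equation}

Consider first the cells with $\dist(Q,C)\ge s(Q)$. Their entries sum to at most $\sum_px_p\sum_{s\le\dist(p,C)}s\le2\,\OPT$, so at most $2\,\OPT/t$ of them are counted.

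Any other counted cell $Q$ has side $s\le\Delta$ and lies entirely within distance $3s$ of some $c\in C_s$. Assign $Q$ to the pair $(c,s)$. Each pair receives $O(1)$ cells, so it suffices to count the pairs that receive one. Let $\beta=\beta(c,s)$ be the distance from $c$ to the nearest point of $\mathbb Z^d$ outside its own cell of side $s$. The position of $c$ in that cell is uniform, so
\[\Pr[\beta=i]\le2d/s\quad\text{for each integer }i\ge1.\]
Since $c\notin Q$, every $p\in Q$ has $\dist(p,c)\ge\beta$. There are two cases.

\textbf{Case 1}: $\beta\le2D_1(c,s)$. This has probability at most $4dD_1(c,s)/s$. By Lemma~\ref{lem:net}, the expected number of such pairs is $O(k)$.

\textbf{Case 2}: $\beta>2D_1(c,s)$. For $p\in Q$, the center nearest to $p$ is within $6s$ of $c$, and hence within $D_1(c,s)$ of $c$. So $\dist(p,C)\ge\dist(p,c)/2$. It follows that $Q$ is contained in
\[B_c=\{p\ |\ \dist(p,c)\le2\dist(p,C),\ \dist(p,c)\le3\rho(c)\},\]
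a set that depends on neither $s$ nor the shift. Let $\mu_c(i)$ be the mass of the points of $B_c$ at distance at least $i$ from $c$. Then $t\le(Px)_Q\le s\,\mu_c(\beta)$. The expected number of pairs satisfying this inequality is at most
\[\sum_c\sum_{i\ge1}\ \sum_{s:\,s\mu_c(i)\ge t}\frac{2d}s\ \le\ \frac{4d}t\sum_c\sum_{i\ge1}\mu_c(i)\ \le\ \frac{8d}t\sum_c\sum_{p\in B_c}x_p\dist(p,C).\]
For $p\notin C$, the centers $c$ with $p\in B_c$ lie within $2\dist(p,C)$ of $p$. They have $\rho(c)\ge\dist(p,C)/3$, so they are at least that far apart, and there are $O(1)$ of them. The last display is thus $O(\OPT/t)$, which proves~(\ref{eq:weak}).

Put $\theta=\OPT/k'$. Let $Z$ consist of $C$ and one point from each cell counted by $F(\theta)$. Every cell outside $\T(Z)$ misses $C$ and has entry below $\theta$. By~(\ref{eq:weak}),
\[\mathbb E|Z|=O(k'),\qquad\mathbb E\|(Px)_{\T(Z)^c}\|^2\le\int_0^\theta2t\,\mathbb EF(t)\,dt=O(\OPT^2/k').\]
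Markov's inequality and Lemma~\ref{lem:move} complete the proof.
\end{proof}

For the conversion we use a form of approximate Voronoi diagram~\cite{HP01}. Let $C\subseteq U$ be nonempty and let $\kappa\ge1$. Call a cell $Q$ \emph{near} $C$ if $\dist(Q,C)\le\kappa s(Q)$. The root is near, and so is the parent of a near cell. Let $c_Q$ be a point of $C$ closest to $Q$. Define $\pi(p)=c_Q$, where $Q$ is the smallest near cell containing $p$. We write $\pi z$ for the vector obtained by moving each mass $z_p$ to $\pi(p)$.

\begin{lemma}\label{lem:snap}
For all $p\in U$ and $z\in\mathbb R^U$,
\[\dist(p,\pi(p))\le(1+2/\kappa)\dist(p,C)\qquad\text{and}\qquad\|\pi z\|_{\EMD}\le O_\kappa\big(\sqrt{|C|}\big)\,\|Pz\|.\]
\end{lemma}
\begin{proof}
Let $Q$ be the smallest near cell containing $p$. If $Q=\{p\}$, then $\pi(p)$ is a nearest center. Otherwise the child containing $p$ is not near, so $\dist(p,C)>\kappa s(Q)/2$. The first claim now follows from $\dist(p,c_Q)\le\dist(p,C)+s(Q)$.

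Let $\phi$ be admissible in the definition of $\|\cdot\|_{\EMD}$, and let $Q'$ denote the parent of $Q$. Telescoping along the path from the root gives
\[\sum_p\phi(\pi(p))z_p=\phi(c_U)z(U)+\sum_{\text{near }Q\ne U}\big(\phi(c_Q)-\phi(c_{Q'})\big)z(Q)\le|(Pz)_U|+\sum_{\text{near }Q\ne U}a_Q|(Pz)_Q|,\]
where $a_Q=\dist(c_Q,c_{Q'})/s(Q)$. Put $s=s(Q')$. Then $\dist(c_Q,c_{Q'})\le3\kappa s$, so $a_Q\le6\kappa$.

Choose $c\in C_s$ within $s$ of $c_{Q'}$. Both $c_Q$ and $c_{Q'}$ lie within $4\kappa s$ of $c$, so $a_Q\le4D_\kappa(c,s)/s$. Each pair $(c,s)$ arises from $O_\kappa(1)$ cells. Lemma~\ref{lem:net} gives $\sum a_Q^2\le6\kappa\sum a_Q=O_\kappa(|C|)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

We also use two standard facts. First, $|\cost(z,C)-\cost(z',C)|\le\|z-z'\|_{\EMD}$ for $z,z'$ and $C$ in $U$, by taking $\phi=\min(2\Delta,\dist(\cdot,C))$. Second, weighted metric $k$-median has a polynomial-time constant-factor approximation~\cite{AGK04}. Restricting its centers to the input points loses at most a further factor of two.

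\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k'=O_\epsilon(k)$ be chosen below, and take $K=O(k')$ from Lemma~\ref{lem:compress}. With probability at least $0.9$, the conclusions of that lemma and of Theorem~\ref{thm:wrsc} both hold for $u=Px$. Put $E=\OPT+\tau\|x\|_1$. By Theorem~\ref{thm:conv}, after $O(\log(K\Delta/\tau))$ iterations,
\begin{equation}
\|P(x-\hat x)\|=O(E/\sqrt{k'}).\label{eq:l2}
\end{equation}
For $\tau=0$, take instead an exact minimizer of~(\ref{eq:f}). Anchored WRSC gives it $\|r\|\le2\sqrt{2f(v^*)}\le4\|\eta\|$, so~(\ref{eq:l2}) holds again.

\emph{A constant factor.} Let $C^*$ be an optimal set of centers. Apply Lemma~\ref{lem:snap} with $\kappa=1$ and $C=C^*\cup\supp(\hat x)$. Then $\pi\hat x=\hat x$, so
\[\|x-\hat x\|_{\EMD}\le\|x-\pi x\|_{\EMD}+\|\pi(x-\hat x)\|_{\EMD}\le3\,\OPT+O(E)=O(E).\]
Compute a constant-factor $k$-median solution $Z_0$ for $\hat x$. Both $\cost(\hat x,Z_0)$ and $\cost(x,Z_0)$ are $O(E)$.

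\emph{A better support.} Let $\kappa=1/\epsilon$, and let $\mathcal W$ be the family of maximal cells that are not near $Z_0$. These cells are disjoint, and
\begin{equation}
\kappa s(W)<\dist(p,Z_0)\le4\kappa s(W)\quad\text{for }p\in W\in\mathcal W.\label{eq:whitney}
\end{equation}
They cover all of $U$ except the $O_\epsilon(k)$ points within $\kappa$ of $Z_0$. Select the $M$ cells of $\mathcal W$ with the largest positive values $(P\hat x)_W$, or all positive ones if there are fewer. Let $Z$ consist of the uncovered points, which include $Z_0$, and one point from each selected cell. By~(\ref{eq:whitney}), $\sum_W(P\hat x)_W\le\cost(\hat x,Z_0)$. So every unselected cell has $(P\hat x)_W=O(E/M)$.

Call $p$ \emph{bad} if $\dist(p,Z_0)>(1+\epsilon)\dist(p,c)$, where $c\in C^*$ is nearest to $p$. With $D=\dist(c,Z_0)$, the triangle inequality then gives
\[\dist(p,c)<\kappa D\qquad\text{and}\qquad D/2\le\dist(p,Z_0)\le2\kappa D.\]
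By~(\ref{eq:whitney}), a cell of $\mathcal W$ containing $p$ has side between $D/(8\kappa)$ and $2D$. Each $c$ therefore accounts for $O_\epsilon(1)$ cells, and only $O_\epsilon(k)$ cells of $\mathcal W$ contain bad points.

We can now bound $\cost(x,Z)$. Points that are not bad contribute at most $(1+\epsilon)\OPT$, and uncovered points contribute nothing. A point of a selected cell has $\dist(p,Z)\le\epsilon\dist(p,Z_0)$, so these points contribute $O(\epsilon E)$. An unselected cell with a bad point contributes at most
\[4\kappa(Px)_W\le4\kappa\big((P\hat x)_W+|(P(x-\hat x))_W|\big).\]
Summing over these cells with Cauchy--Schwarz and~(\ref{eq:l2}), we obtain
\[\cost(x,Z)\le\OPT+O(\epsilon E)+O_\epsilon\big(k/M+\sqrt{k/k'}\big)E.\]

\emph{The output.} Let $\tilde x=\pi\hat x$, where $\pi$ is now defined by $Z$ and $\kappa$. By Lemma~\ref{lem:snap} and~(\ref{eq:l2}),
\[\|x-\tilde x\|_{\EMD}\le(1+2\epsilon)\cost(x,Z)+O_\epsilon\big(\sqrt{|Z|/k'}\big)E,\qquad|Z|\le M+O_\epsilon(k).\]
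Choose first $M=O_\epsilon(k)$ and then $k'=O_\epsilon(k)$ large enough. The error becomes $\OPT+O(\epsilon E)$, and rescaling $\epsilon$ gives the stated bound. Clamping coordinates moves $\tilde x$ onto the grid without increasing the error, since clamping is 1-Lipschitz and fixes $x$.

\emph{Running time.} In each iteration, $v$ and $b$ are supported on the subtree $\T(\supp x^i)\cup\mathcal N$, which has $O(K\log\Delta)$ cells. Only those columns of $G$ are generated. The set in the tail approximation is found by dynamic programming on this subtree, with a cell and a number of paths as the state. Each path is then extended arbitrarily to a leaf. The masses solve a convex quadratic program in at most $K$ variables, which takes polynomial time.

For integral $x\ne0$, we control bit lengths by rounding the masses down after each iteration, to a fixed precision of order $\tau/(K\Delta)^2$. The iterate stays in $\M$. The recursion of Theorem~\ref{thm:conv} gains a term $O(\tau/K)$, which~(\ref{eq:l2}) absorbs. The final steps involve only the $O_\epsilon(k)$ points of $\supp(\hat x)\cup Z$ and their ancestors.
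\end{proof}

\section{Application in Dynamic $k$-Median Clustering}

A dynamic geometric stream inserts grid points into a multiset and deletes them from it. The multiset never has more than $N$ points. At the end, the algorithm reports $k$ centers. Space refers to the memory kept between updates.

\begin{theorem}\label{thm:stream}
There is a one-pass algorithm that uses $O(k\lambda\log(N\Delta))$ bits and, with probability at least $0.9$, reports $k$ centers of cost $O(\OPT)$. Each update and the final report take time polynomial in $k$ and $\log(N\Delta)$.
\end{theorem}
\begin{proof}
Maintain $Ax$ for $\epsilon=1/2$. The entries of $A$ are integers of magnitude at most $4\Delta$, so each of the $m$ counters takes $O(\log(N\Delta))$ bits. The signs are generated by a random polynomial of degree $2\nu-1$ over a binary field with $\Theta(m|\T|)$ elements. This polynomial and the shift take $O(m\log\Delta)$ bits. An update touches $O(\log\Delta)$ columns of $G$.

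To report, compute $\tilde x$ and run the algorithm of~\cite{AGK04} on it. The centers have cost $O(\OPT+\tau N)$ for $x$. A nonzero cost is at least $1/d$, so taking $\tau$ to be a small multiple of $1/N$ removes the additive term.
\end{proof}

We now show that Theorems~\ref{thm:main} and~\ref{thm:stream} are tight. Lower bounds of this doubly logarithmic form are due to~\cite{BIPRW16}, and the superposition of scales is due to~\cite{DIPW10}. We include a short proof so that the parameters match ours.

\begin{theorem}\label{thm:lower}
Fix $\gamma\ge1$. Let $k\ge2$, and let $n/k$ and $N/k$ exceed a sufficiently large constant. Consider algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] A linear sketch that yields~(\ref{eq:problem}), or $k$ centers of cost at most $\gamma\,\OPT$, has $\Omega_\gamma(k\lambda)$ rows.
\item[(b)] A one-pass dynamic algorithm for such centers uses $\Omega_\gamma\big(k\log(N/k)\log\log(\min(n,N)/k)\big)$ bits.
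\end{enumerate}
\end{theorem}
\begin{proof}
Given~(\ref{eq:problem}), the support of a $k$-sparse vector nearest to $\tilde x$ has cost at most $(2\gamma+1)\OPT$. So it suffices to treat centers, and we may use the $\ell_\infty$ metric. Logarithms in this proof are binary.

Let $q=\lfloor k/2\rfloor$, and let $\ell\le\frac1d\log(n/k)-2$ be a large integer. Place $q$ base points on a subgrid of spacing $2^{\ell+2}$. For $1\le j\le\ell$, site $(i,j)$ lies at distance $2^j$ from base point $i$ along the first axis. The balls of radius $2^{j-2}$ around the sites are disjoint. A vector $a\ge0$ defines the input with mass $2^{\ell-j}a_{ij}$ at site $(i,j)$.

Let $B=\lceil16\gamma\rceil$. Let $e_1,\dots,e_J$ be independent indicator vectors, each choosing one uniform site per base point. Let $\xi$ be uniform on $[0,1/\ell]^{q\ell}$ in (a), and zero in (b). Put
\[a^{(t)}=\xi+\sum\nolimits_{s=1}^tB^se_s.\]
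Let $Y$ be the sketch, or the memory state, for the input $a^{(J)}$. All information quantities are conditioned on the algorithm's random bits.

From $Y$ and $e_{t+1},\dots,e_J$ we can subtract or delete the top terms and obtain centers for $a^{(t)}$. The base points together with the sites of $e_t$ have cost at most $2qB^{t-1}2^\ell$. A site of $e_t$ whose ball contains no center costs at least $B^t2^\ell/4$. A successful output therefore hits at least $q/2$ of these balls. For a given output, at most $2^k\ell^{q/2}$ of the $\ell^q$ values of $e_t$ have this property. For large $\ell$, Fano's inequality and the chain rule give
\begin{equation}
I(e_1,\dots,e_J;Y)\ge J\big(\tfrac q3\log\ell-k-1\big)\ge\tfrac16Jq\log\ell.\label{eq:info}
\end{equation}

For (b), take $\ell=\lfloor\min\{\frac1d\log(n/k)-2,\ \frac12\log(N/k)\}\rfloor$ and $J=\lfloor\frac12\log_B(N/k)\rfloor$. The input has at most $2qB^J2^\ell\le N$ points, and~(\ref{eq:info}) bounds the memory from below.

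For (a), take $\ell$ as large as allowed. Fix the matrix that maps $a$ to the sketch, and discard dependent rows. Multiply it by the inverse of a largest square submatrix of maximal absolute determinant. By Cramer's rule, the result $A'$ has entries in $[-1,1]$ and contains an identity matrix, of some order $m'\le m$. So $A'\xi$ has differential entropy at least $-m'\log\ell$. Also, $A'a^{(J)}$ lies in a cube of side $4qB^J$. The information in~(\ref{eq:info}) is thus at most $m\log(4q\ell B^J)$. Letting $J\to\infty$ gives $m\ge q\log\ell/(6\log B)$.
\end{proof}

\begin{remark}
For fixed $\gamma>1$, $k\ge2$ and large $n/k$, Problem~(\ref{eq:problem}) therefore needs exactly $\Theta(k\log\log(n/k))$ measurements. If $N\ge\Delta^{\Omega(1)}$ and $2\le k\le\min(n,N)^{1-\Omega(1)}$, maintaining constant-factor $k$-median centers takes exactly $\Theta(k\log N\log\log\Delta)$ bits.
\end{remark}

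\section{Conclusion and Future Work}

We have determined the number of measurements needed for randomized EMD sparse recovery in fixed dimension, and the space needed for constant-factor dynamic $k$-median. Both are attained by a matching pursuit whose head approximation stays close to the current estimate. Our constants are large and grow rapidly with $d$, and we have not tried to reduce them. The streaming algorithm finds centers but does not estimate their cost. We leave open whether the same space suffices for $(1+\epsilon)$-approximate centers or for $k$-means, and whether a single matrix of this size can serve all inputs at once.

\begin{thebibliography}{99}\small
\bibitem{AGK04} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 33(3), 2004.
\bibitem{BIPRW16} A. Backurs, P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. In \emph{SODA}, 2016.
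\bibitem{BCDH10} R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56(4), 2010.
\bibitem{Cha02} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{CZ16} F. Chen and B. Zhou. Technical report: A generalized matching pursuit approach for graph-structured sparsity. arXiv:1612.03364, 2016.
\bibitem{CWZ23} V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. In \emph{FOCS}, 2023.
\bibitem{DIPW10} K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In \emph{SODA}, 2010.
\bibitem{FS05} G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In \emph{STOC}, 2005.
\bibitem{Gon85} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.
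\bibitem{HP01} S. Har-Peled. A replacement for Voronoi diagrams of near linear size. In \emph{FOCS}, 2001.
\bibitem{HIS15} C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 61(9), 2015.
\bibitem{Ind04} P. Indyk. Algorithms for dynamic geometric problems over data streams. In \emph{STOC}, 2004.
\bibitem{IP11} P. Indyk and E. Price. $K$-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In \emph{STOC}, 2011.
\bibitem{IT03} P. Indyk and N. Thaper. Fast image retrieval via embeddings. In \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
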